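# The expected number of pivots of the Random-Edge rule and the efficiency of the Simplex method without sign symmetry, for linear programs of unequal dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix generic data for a linear program with $d$ non-negative variables and $m$ further inequalities, and let $n=m+d$ and $\mu=\min(m,d)\ge2$. We study the $2^n$ programs obtained by reversing some of the $n$ inequalities. Each is solved by a two-phase Simplex method, applied to the primal or to the dual, whichever has $\mu$ equations.

When the reversals are fair and independent and $n\ge C\mu^5\ln\mu$, we show that the Random-Edge rule takes $O(\mu^3\ln\mu)$ pivots in expectation.

We then remove the symmetry assumption. A weighted version of the rule takes $O(\mu^4\ln^2n)$ expected pivots on all but $\exp(O(\mu^3\ln^2 n))$ of the $2^n$ programs. Hence the reversals may be arbitrarily biased and dependent, provided that no outcome has probability above $\exp(-C\mu^3\ln^2n)$.

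The Phase II bounds hold from every feasible basis. Both results need $n$ to be polynomially larger than $\mu$. In that range almost all the programs are unbounded or infeasible, and we prove no bound conditional on the existence of an optimal solution.

## Introduction

Consider the linear program

$$P:\quad \max\ c^Tx\quad\text{s.t.}\quad Ax\le b,\ \ x\ge0\qquad(A\in R^{m\times d}),$$

and let $n=m+d$ and $\mu=\min(m,d)$. In the model of Adler and Berenguer [2] the data are arbitrary, subject only to general position, and each of the $n$ inequalities is reversed with probability $1/2$.

Adler [1], and independently Haimovich [16], proved that a non-empty parametric path in this model contains at most $\mu+1$ bases on the average. Adler and Megiddo [5], Todd [23] and Adler, Karp and Shamir [4] then obtained complete algorithms with $O(\mu^2)$ expected pivots. Other probabilistic explanations of the speed of the Simplex method are due to Borgwardt [7], to Smale [21], whose model is a mixture of instances of this one, and to Spielman and Teng [22] (see [6] for recent bounds).

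The concluding section of [1] lists what such results leave unexplained. Two of its questions are the subject of this paper.

(i) *Can a non-parametric pivoting rule be analysed?* The polynomial bounds cited above are all for parametric rules, because membership in a parametric path can be tested one basis at a time. Yet the experiments recalled in [1] found short paths even when the entering variable was picked at random. That rule is now called Random-Edge.

Random-Edge has been analysed on special polytopes, such as Klee-Minty cubes [13] and polytopes with $d+2$ facets [15]. The general upper bound of [14] is exponential. In the worst case the rule is not polynomial [12], and for fixed $m$ it can need $\Omega(\ln^m n)$ pivots [20]. In the model above, a wider family of variants was treated in [3], with a bound exponential in $\mu$. We know of no polynomial bound for Random-Edge in this model, or in Smale's, when $\mu$ grows.

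(ii) *Can the symmetry assumption be dropped?* The proofs in [1,4,5,16,23] use the fact that all $2^n$ sign patterns are equally likely. They leave open the possibility that a polynomially small fraction of the patterns is hard, and a biased distribution may be concentrated on that fraction. Smoothed analysis avoids symmetry by perturbing all the numbers in the data, and its bounds depend on the scale of the perturbation.

We answer both questions for programs in which $n$ exceeds a fixed polynomial in $\mu$. Our results, for $\mu\ge2$ and an absolute constant $C$, are as follows.

**Random-Edge (Theorems 3.2 and 5.1).** If the reversals are fair and independent and $n\ge C\mu^5\ln\mu$, the two-phase method with the Random-Edge rule takes $O(\mu^3\ln\mu)$ expected pivots. The standard deviation obeys the same bound, and neither depends on $n$. The Phase II bound holds even if the starting basis is chosen by an adversary who has seen the signs.

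**No symmetry (Theorems 4.1 and 5.2).** There is a randomized pivoting rule that takes $O(\mu^4\ln^2n)$ expected pivots on each of the $2^n$ programs, with at most $\exp(O(\mu^3\ln^2n))$ exceptions. Thus the *number* of hard patterns is quasi-polynomial in $n$ for fixed $\mu$. For example, start from any generic program and reverse each inequality independently with probability $p\le1/2$. The bound holds as soon as $pn\ge C\mu^3\ln^2n$.

Both are ordinary Simplex rules: all bases are feasible and every pivot improves the objective of its phase. The entering variable is chosen from the signs in the current tableau and, for the second rule, a list of integer weights. Strongly polynomial algorithms for linear programming have recently been announced (see [19]). They are not Simplex methods and give no such bounds.

The restriction on the dimensions is a real one. As stressed in [1] and [3], when $n$ is much larger than $\mu$ nearly every pattern gives an unbounded or an infeasible program. On the patterns covered by our bounds, the method ends with a feasible point and an improving ray, for the primal or for the dual.

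The proofs do not count the bases on a path. Each pivot advances one position along a line that carries at most $m+1$ basic solutions. If the signs in the tableau are nearly balanced, this forces the distribution of the current basis to spread out at a definite rate, which cannot continue for long. If the signs are not balanced, the tableau gives information about the sign pattern, and few patterns can be determined by a short list of tableaux.

Several ingredients have precedents.

- Counting entrances and exits along lines goes back to Welzl [25].
- The closest geometric result we know is Kalai's polynomial bound on the diameter of the duals of neighborly polytopes [18], whose Gale diagrams are also balanced.
- Lemma 3.1 is a discrete Hardy inequality, applied to a non-reversible chain through its symmetrization, as in Fill [10].
- Reweighting was brought into linear programming by Clarkson [8], and Lemma 4.2 is the boosting and compression argument of Freund [11].
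- The principle that an algorithm which succeeds on random labels can predict non-random ones appears in Vadhan [24].

Section 1 describes the model and section 2 the lines. Sections 3 and 4 analyse the two rules from a given feasible basis. Section 5 adds Phase I, and section 6 discusses what remains open.

## Notation

We write $M_j$ for the $j$-th column of a matrix $M$, and $M_S$ for the submatrix with columns in $S$. Given weights $w_1,\dots,w_n$, we put $w(S)=\prod_{j\in S}w_j$.

The letter $C$ denotes a sufficiently large absolute constant, and all constants hidden in $O(\cdot)$ are absolute. The step that discovers an unbounded ray is counted as a pivot. The symbol ⊠ closes a proof.

## 1. Generating Random Linear Programs

It is convenient to work in equality form. The *data* consist of a matrix $M\in R^{m\times n}$ of rank $m$ and vectors $b\in R^m$, $q\in R^n$, where $1\le m<n$. We put

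$$d=n-m,\qquad h=m+1.$$

Each $s\in\{-1,1\}^n$ defines an *occurrence*

$$L(s):\quad\max\ q^Tz\quad\text{s.t.}\quad Mz=b,\quad s_jz_j\ge0\ \ (j=1,\dots,n),$$

whose non-negative variables are $x_j=s_jz_j$.

A *basis* is a set $S$ of $m$ indices with $M_S$ non-singular. Its basic solution $z^S$ and its reduced costs $\bar q^S_j=q_j-q_S^TM_S^{-1}M_j$ do not depend on $s$.

**Definition:** The data are *non-degenerate* if, for every basis $S$, we have $z_i^S\ne0$ for all $i\in S$ and $\bar q_j^S\ne0$ for all $j\notin S$.

Sections 2, 3 and 4 assume nothing else. In particular, $M$ may be sparse or a network matrix.

A basis $S$ is feasible for $L(s)$ exactly when

$$s_i=\operatorname{sign}z_i^S\qquad(i\in S).\tag{1.1}$$

For $j\notin S$ put $\sigma_j=s_j\operatorname{sign}\bar q_j^S$. The index $j$ is *improving* if $\sigma_j=1$. We denote the improving indices by $J^+(S)$ and the other non-basic indices by $J^-(S)$.

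A pivoting rule selects some $j\in J^+(S)$, and the ratio test then gives either the next basis or a ray. No basis is repeated, so every rule stops after at most $\binom nm$ pivots.

**The model of [1,2].** A matrix with $k$ rows and at least $k$ columns is *full* if every $k$ of its columns are independent. We call the data of $P$ full if $(A,I,b)$ and $(A^T,I,c)$ are full. The $2^n$ ways of directing the inequalities of $P$ are the occurrences of

$$M=(A,I),\qquad q=(c,0).$$

Their duals are the occurrences, with the same signs, of the data with matrix $(A^T,-I)$, right hand side $c$ and objective $(-b,0)$. These have $d$ equations. By Cramer's rule, both sets of data are non-degenerate.

In the *symmetric model*, $s$ is uniform on $\{-1,1\}^n$. All our bounds are uniform in the data, so the data may also be random.

## 2. Preliminary Results

Let $S$ be a basis, let $j\notin S$ and put $U=S\cup\{j\}$. The set

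$$\Lambda_U=\{z:\ Mz=b,\ z_k=0\text{ for }k\notin U\}$$

is a line. The objective is strictly monotone on it, because $\bar q_j^S\ne0$.

The basic solutions on $\Lambda_U$ are those of the bases contained in $U$. There are at most $h$ of them, and they are distinct because their supports differ. List them in increasing order of the objective, whether or not they are feasible.

**Definition:** The *position* $r(S,j)\in\{1,\dots,h\}$ is the place of $z^S$ in this list.

The position depends on the data but not on $s$. When $S$ is understood we write $r_j=r(S,j)$ and $\rho_j=r_j-\tfrac12$.

**Lemma 2.1**

*Let $S$ be feasible for $L(s)$ and let $j\notin S$.*

*(a) If $j\in J^+(S)$, then $r_j-1$ is the number of basic variables that increase with $x_j$. If $j\in J^-(S)$, it is the number that decrease.*

*(b) Suppose that $j\in J^+(S)$ enters, $i$ leaves, and the new basis is $S'$. Then*

$$i\in J^-(S'),\qquad r(S',i)=r(S,j)+1,$$

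*and the pair $(S',i)$ determines $(S,j)$.*

**Proof:**

Parametrize $\Lambda_U$ by $x_j$. The basic solutions on it other than $z^S$ are the points at which some non-constant $x_i$, $i\in S$, vanishes. Every such $x_i$ is positive at $x_j=0$. So it vanishes at a negative value of $x_j$ if it increases with $x_j$, and at a positive value if it decreases. The objective is below its value at $z^S$ for negative $x_j$ when $j$ is improving, and for positive $x_j$ otherwise. This proves (a).

The ratio test stops at the first basic solution after $z^S$ in the direction of increasing objective. Hence the position goes up by one. Increasing $x_i$ from $S'$ leads back along the same line and lowers the objective, so $i\in J^-(S')$. Finally, $S$ is the predecessor of $S'$ in the list for $U=S'\cup\{i\}$, and $j$ is the element of $U$ outside $S$. ⊠

Since $r_j=\frac12+\rho_j$ and $-(r_j-1)=\frac12-\rho_j$, for any weights we have

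$$\sum_{j\in J^+(S)}w_jr_j-\sum_{j\in J^-(S)}w_j(r_j-1)=\sum_{j\notin S}w_j\Big(\frac12+\sigma_j\rho_j\Big).\tag{2.1}$$

Both of our bounds come from the term $\frac12$, which does not change sign with $s_j$.

We shall also use two known results.

**Theorem 2.1** (Adler and Berenguer; see [1, Theorems 2.1 and 6.1])

*If the data of $P$ are full, then for every $s$ at least one of the primal and the dual is feasible. Exactly $\binom nm$ occurrences have an optimal solution.*

**Theorem 2.2** (Hoeffding [17])

*If $\sigma_1,\dots,\sigma_d$ are independent fair signs, $|a_j|\le1$ and $\varepsilon>0$, then*

$$\Pr\Big[\sum_j a_j\sigma_j<-\varepsilon d\Big]\le e^{-\varepsilon^2d/2}.$$

## 3. The Random-Edge Rule

Random-Edge selects the entering index uniformly from $J^+(S)$. We first give a deterministic condition under which it is fast, and then show that almost all occurrences satisfy it.

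**Definition:** A basis $S$ is *$\varepsilon$-balanced* for $s$ if

$$\sum_{j\notin S}\sigma_j\ge-\varepsilon d\qquad\text{and}\qquad\sum_{j\notin S}\sigma_j\rho_j\ge-\varepsilon hd.$$

In this section we fix

$$\alpha=\frac1{8h^2},\qquad\varepsilon=\frac\alpha9=\frac1{72h^2}.$$

Fix $s$ and a feasible starting basis $S_0$. We run the rule in continuous time. At each event of a Poisson process of rate $d$, draw a non-basic index uniformly, and pivot on it if it is improving. The resulting sequence of pivots is that of Random-Edge.

The generator of this process acts on real functions of the feasible bases by

$$(\mathcal Lf)(S)=\sum_{j\in J^+(S)}\big(f(S^j)-f(S)\big).$$

Here $S^j$ is the basis reached when $j$ enters, and $f(S^j)=0$ if $j$ gives a ray.

For the analysis only, we give extra weight to the starting columns. This is what makes the final bound independent of $n$. Put

$$\omega=\max\Big(1,\frac d{256h^3}\Big),\qquad w_j=\begin{cases}\omega&j\in S_0,\\1&j\notin S_0.\end{cases}$$

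Let $\langle f,g\rangle=\sum_Sw(S)f(S)g(S)$, the sum being over the feasible bases, and let $\|f\|^2=\langle f,f\rangle$.

**Lemma 3.1**

*If every feasible basis is $\varepsilon$-balanced, then for all $f$*

$$2\langle f,\mathcal Lf\rangle\le-\frac d{128h^2}\,\|f\|^2.$$

**Proof:**

Let $j\in J^+(S)$ and $r=r(S,j)$. Since $\alpha r\le1/8$, we have

$$\frac1{1-\alpha r}\le1+\alpha r+2\alpha^2r^2\le1+\alpha r+\frac\alpha4 .$$

Apply the inequality $2uv\le\tau u^2+v^2/\tau$ with $\tau=1-\alpha r$. It gives

$$2f(S)f(S^j)-2f(S)^2\le-(1+\alpha r)f(S)^2+\Big(1+\alpha r+\frac\alpha4\Big)f(S^j)^2.\tag{3.1}$$

Multiply (3.1) by $w(S)$ and sum over all feasible $S$ and all $j\in J^+(S)$.

The last term of (3.1) vanishes for a ray. Otherwise let $S'=S^j$ and let $i$ be the leaving index. Then

$$w(S)=w(S')\,w_i/w_j\le w(S')\,w_i .$$

By Lemma 2.1(b), $i\in J^-(S')$ and $r=r(S',i)-1$, and each pair $(S',i)$ arises at most once. Collecting the terms that belong to each basis, we obtain

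$$2\langle f,\mathcal Lf\rangle\le-\sum_Sw(S)f(S)^2D(S),$$

where

$$D(S)=\sum_{j\in J^+(S)}(1+\alpha r_j)-\sum_{j\in J^-(S)}w_j\Big(1+\alpha(r_j-1)+\frac\alpha4\Big).$$

Let $D_1(S)$ be the same expression with every $w_j$ replaced by 1. By (2.1) and the balance of $S$,

$$D_1(S)\ge\sum_{j\notin S}\sigma_j+\alpha\Big(\frac d2+\sum_{j\notin S}\sigma_j\rho_j\Big)-\frac{\alpha d}4
\ge\frac{\alpha d}4-(1+\alpha h)\varepsilon d\ge\frac{\alpha d}8 .$$

At most $m$ indices have weight $\omega$, and each bracket in the second sum of $D(S)$ is at most 2. Therefore

$$D_1(S)-D(S)\le2m(\omega-1)\le\frac{2md}{256h^3}\le\frac{\alpha d}{16}.$$

Hence $D(S)\ge\alpha d/16=d/(128h^2)$. ⊠

**Theorem 3.1**

*Suppose that the data are non-degenerate and that every feasible basis of $L(s)$ is $1/(72h^2)$-balanced. Then, from any feasible basis, Random-Edge ends in a ray. Its number $T$ of pivots satisfies*

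$$\Pr\big[T>1024h^2\,(2h\ln(7h)+y)\big]\le e^{-y}\qquad(y\ge0).\tag{3.2}$$

**Proof:**

An optimal basis has $\sum_j\sigma_j=-d$ and is not balanced. So the rule can end only in a ray.

Let $u_t(S)$ be the probability that the process started at $S$ has not ended by time $t$. Then $u_0=1$ and $\frac{\partial}{\partial t}u_t=\mathcal Lu_t$. By Lemma 3.1,

$$\frac{\partial}{\partial t}\|u_t\|^2\le-\frac d{128h^2}\|u_t\|^2 .$$

We have $\|u_0\|^2\le(\sum_jw_j)^m=(d+m\omega)^m$ and $w(S_0)=\omega^m$. Also $d/\omega+m\le256h^3+m\le(7h)^3$. Consequently

$$u_t(S_0)^2\le\frac{\|u_t\|^2}{w(S_0)}\le(7h)^{3m}\exp\Big(-\frac{dt}{128h^2}\Big).$$

Given $k\ge0$, take $t=k/(4d)$. If $T>k$, then either the process is still running at time $t$, or more than $k$ Poisson events have occurred by then. The number $N$ of these events has mean $k/4$, so

$$\Pr[N>k]\le2^{-k}E(2^N)=2^{-k}e^{k/4}\le e^{-k/4}.$$

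It follows that

$$\Pr[T>k]\le(7h)^{3m/2}e^{-k/(1024h^2)}+e^{-k/4}\le(7h)^{2h}e^{-k/(1024h^2)},$$

which is (3.2). ⊠

**Corollary 1**

*Let the data be non-degenerate. Suppose that in every feasible tableau of $L(s)$ the non-basic entries are non-zero, and that in each of the $m+1$ rows the numbers of positive and of negative non-basic entries differ by at most $d/(72h^2)$. Then (3.2) holds from every feasible basis.*

**Proof:**

The objective row gives the first condition of balance. Write the other rows as $x_i=\bar b_i-\sum_{j\notin S}\bar a_{ij}x_j$. By Lemma 2.1(a),

$$\sigma_j\rho_j=\frac h2\,\sigma_j-\frac12\sum_{i\in S}\operatorname{sign}\bar a_{ij}.$$

Summing over $j\notin S$ gives $\sum_j\sigma_j\rho_j\ge-\frac12(h+m)\varepsilon d\ge-\varepsilon hd$. ⊠

**Theorem 3.2**

*For any non-degenerate data, (3.2) holds from every feasible basis for all but a fraction*

$$2\binom nm\exp\Big(-\frac d{10368h^4}\Big)$$

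*of the $2^n$ occurrences.*

**Proof:**

Let $s$ be uniform and fix a basis $S$. The $\sigma_j$, $j\notin S$, are independent fair signs. The numbers $\rho_j/h$ lie in $[0,1]$ and do not depend on $s$. By Theorem 2.2, $S$ fails to be $\varepsilon$-balanced with probability at most $2e^{-\varepsilon^2d/2}$. Sum over the bases and apply Theorem 3.1. ⊠

**Corollary 2**

*Let the data be non-degenerate, let $s$ be uniform and let $d\ge Ch^5\ln h$. Start Random-Edge at a feasible basis that may depend on $s$ in any way, and put $T=0$ if there is none. Then*

$$E(T)\le E(T^2)^{1/2}=O(h^3\ln h).$$

**Proof:**

By (3.2), the non-exceptional occurrences contribute $O(h^6\ln^2h)$ to $E(T^2)$. Since $T\le n^m$ always, the others contribute at most $2n^{3m}\exp(-d/(10368h^4))$. This is at most 1 when $C$ is large enough. ⊠

## 4. Arbitrary Distributions of the Signs

When the signs are biased, the tableau need not be balanced. We now let the pivoting rule restore the balance by changing weights on the columns.

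For weights $w_j>0$ and a feasible basis $S$, put

$$W=\sum_{j=1}^nw_j,\qquad \mathrm{Out}(S)=\sum_{j\in J^+(S)}w_jr_j,\qquad \mathrm{In}(S)=\sum_{j\in J^-(S)}w_j(r_j-1).$$

We say that $S$ *passes* if $\mathrm{Out}(S)-\mathrm{In}(S)\ge W/4$, and that it *fails* otherwise. An optimal basis always fails. Let

$$v_j=\begin{cases}\sigma_j\rho_j&j\notin S,\\-\frac12&j\in S.\end{cases}$$

Then $|v_j|<h$, and by (2.1)

$$\sum_{j=1}^nw_jv_j=\mathrm{Out}(S)-\mathrm{In}(S)-\frac W2.\tag{4.1}$$

Fix

$$\eta=\frac1{8h^2},\qquad R=\lceil64h^2\ln(3n)\rceil,\qquad w^0=256h^2n^2 .$$

**The Reweighted rule.** Initially all weights equal $w^0$. At a feasible basis $S$ that is not optimal, do the following.

1. While $S$ fails and fewer than $R$ updates have been made in the whole run, *update* the weights by replacing every $w_j$ with $\lceil w_j(1+\eta v_j)\rceil$.
2. Select the entering index $j\in J^+(S)$ with probability $w_jr_j/\mathrm{Out}(S)$.

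By Lemma 2.1(a), everything here is read off the signs of the current tableau. An update does not change the basis.

The weights are always positive integers. By (4.1), an update turns $W$ into a total $W'$ with

$$W'\le\Big(1-\frac\eta4\Big)W+n.\tag{4.2}$$

Since $w^0\ge4/\eta$, induction gives $W\le nw^0\le256n^5\le n^{13}$ throughout the run.

**Lemma 4.1**

*Fix weights $w_j\ge1$ with $W\le n^{13}$, and repeat step 2 from a feasible basis $S_0$. Let $\tau$ be the number of pivots made until a ray is found or the current basis fails. Then, for every integer $k\ge0$,*

$$\Pr[\tau>k]\le n^{13h}e^{-k/(4h)}.$$

**Proof:**

We may assume that $S_0$ passes. Put $\pi(S)=w(S)\,\mathrm{Out}(S)$. Since $\mathrm{Out}(S)\le hW$, a passing basis satisfies

$$\mathrm{In}(S)\le\Big(1-\frac1{4h}\Big)\mathrm{Out}(S).\tag{4.3}$$

Suppose that $j$ enters at $S$, $i$ leaves, and the new basis is $S'$. By Lemma 2.1(b), $\pi(S)$ times the probability of this pivot equals

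$$w(S)\,w_j\,r(S,j)=w(S')\,w_i\,\big(r(S',i)-1\big).$$

Different pivots into $S'$ have different indices $i\in J^-(S')$. The sum of these quantities over all pivots into $S'$ is therefore at most $w(S')\,\mathrm{In}(S')$. If $S'$ passes, (4.3) bounds this by $(1-\frac1{4h})\pi(S')$.

Let $p_k(S)$ be the probability that the basis after $k$ pivots is $S$ and that all bases up to and including it pass. Induction on $k$ gives

$$p_k(S)\le\Big(1-\frac1{4h}\Big)^k\frac{\pi(S)}{\pi(S_0)}.$$

Now $\Pr[\tau>k]=\sum_Sp_k(S)$. Moreover $\sum_S\pi(S)\le hW\cdot W^m$ and $\pi(S_0)\ge W/4$. Hence

$$\Pr[\tau>k]\le4hW^me^{-k/(4h)},$$

and $4hW^m\le n^{13m+3}\le n^{13h}$. ⊠

It remains to bound the number of updates. For a basis $S$ and $j\notin S$ put

$$\varphi_j^S=\operatorname{sign}(\bar q_j^S)\,\Big(r(S,j)-\frac12\Big).$$

This number depends only on the data, and $v_j=s_j\varphi_j^S$.

**Definition:** A sequence $S_1,\dots,S_R$ of bases, possibly with repetitions, *encodes* $s$ if every $S_t$ is feasible for $L(s)$ and

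$$s_j\sum_{t=1}^R\varphi_j^{S_t}<0\qquad\text{for all }j\notin S_1\cup\dots\cup S_R.\tag{4.4}$$

A sequence encodes at most one $s$. Indeed, (1.1) determines the signs on the union of the bases, and (4.4) determines the rest.

**Lemma 4.2**

*If the Reweighted rule makes $R$ updates on $L(s)$, then the bases $S_1,\dots,S_R$ at which they are made encode $s$.*

**Proof:**

Put $\lambda=\eta R/8=R/(64h^2)$, so that $3n\le e^\lambda<4n$. By (4.2), the total weight $W_R$ after $R$ updates satisfies

$$\frac{W_R}{w^0}\le ne^{-\eta R/4}+\frac{4n}{\eta w^0}=ne^{-2\lambda}+\frac1{8n}\le\frac{e^{-\lambda}}3+\frac{e^{-\lambda}}2<e^{-\lambda}.$$

Let $j$ belong to none of the $S_t$. Rounding only increases a weight, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. So the final weight of $j$ satisfies

$$\ln\frac{w_j}{w^0}\ge\sum_{t=1}^R\ln\big(1+\eta s_j\varphi_j^{S_t}\big)\ge\eta s_j\sum_{t=1}^R\varphi_j^{S_t}-R\eta^2h^2 .$$

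We have $R\eta^2h^2=\lambda$ and $w_j\le W_R$. Comparing the two displays gives (4.4). ⊠

**Theorem 4.1**

*For any non-degenerate data there is a set of at most*

$$\binom nm^R=\exp\big(O(h^3\ln^2n)\big)$$

*exceptional sign vectors with the following property. For every other $s$, and from every feasible basis of $L(s)$, the number $T$ of pivots of the Reweighted rule satisfies*

$$\Pr\big[T>60Rh^2\ln n+8hy\big]\le e^{-y}\qquad(y\ge0).\tag{4.5}$$

*In particular $E(T^2)^{1/2}=O(h^4\ln^2n)$.*

**Proof:**

Call $s$ exceptional if some sequence of $R$ bases encodes it. There are at most $\binom nm^R$ such vectors.

For any other $s$, Lemma 4.2 shows that every run makes fewer than $R$ updates. Hence every pivot is made from a passing basis, and the run consists of at most $R$ stretches with constant weights.

Condition on the history up to the start of a stretch. By Lemma 4.1, the number of pivots in the stretch is stochastically dominated by $1+52h^2\ln n+4hY$, where $Y$ is exponential with mean 1. Therefore $T$ is stochastically dominated by

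$$R(1+52h^2\ln n)+4h\Gamma,$$

where $\Gamma$ is a sum of $R$ independent copies of $Y$. Since $E(e^{\Gamma/2})=2^R$, we have $\Pr[\Gamma>2R+2y]\le e^{-y}$. Finally, $1+8h\le8h^2\ln n$ for $h,n\ge2$, which gives (4.5). ⊠

The same proof gives a statement with no exceptions.

**Corollary 1**

*On every non-degenerate program, and from every feasible basis, the Reweighted rule either terminates or produces $R$ bases that encode $s$. The number of pivots made before the first of these events satisfies (4.5).*

In the symmetric model the weights are usually never changed.

**Corollary 2**

*Let the data be non-degenerate and let $d\ge3m$. For all but a fraction $\binom nme^{-d/(72h^2)}$ of the occurrences, the Reweighted rule makes no update and takes $O(h^2\ln n)$ expected pivots from every feasible basis.*

**Proof:**

Since $n/4\le d/3$, (2.1) shows that with equal weights $S$ passes whenever $\sum_j\sigma_j\rho_j\ge-d/6$. Apply Theorem 2.2 with $a_j=\rho_j/h$ and $\varepsilon=1/(6h)$, sum over the bases, and use Lemma 4.1. ⊠

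## 5. Two-Phase Methods

We return to the program $P$ with full data and $\mu\ge2$. If $m\le d$ we solve the primal, and otherwise the dual.

Solving the dual settles the primal. An optimal dual basis gives an optimal primal solution. An unbounded dual means that the primal is infeasible. By Theorem 2.1, an infeasible dual means that the primal is unbounded.

So we may assume that we have non-degenerate data $(M,b,q)$ with $m=\mu\le d$ and with $(M,b)$ full.

Phase I uses a single artificial column. Fix a set $S_0$ of $m-1$ indices and numbers $\xi_k>0$ $(k\in S_0)$. Put

$$g=b-\sum_{k\in S_0}s_k\xi_kM_k,$$

and consider the auxiliary program

$$\min\ \theta\quad\text{s.t.}\quad Mz+\theta g=b,\quad s_jz_j\ge0\ \ (j=1,\dots,n),\quad\theta\text{ free}.\tag{5.1}$$

By fullness, $g$ is not in the span of the columns of $M_{S_0}$. We can therefore eliminate $\theta$, and (5.1) becomes the occurrence $s$ of data with $m-1$ equations and $n$ columns. These data depend on $s$ only through its $m-1$ signs on $S_0$. The set $S_0$ is a feasible basis, with $z_k=s_k\xi_k$ and $\theta=1$.

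**Lemma 5.1**

*If $\xi$ avoids finitely many hyperplanes, then all $2^{m-1}$ sets of auxiliary data are non-degenerate.*

**Proof:**

A basis of the auxiliary data is a set $S$ of $m-1$ indices with $(M_S,g)$ non-singular.

The reduced cost of $j\notin S$ vanishes only if $\theta$ is constant on the corresponding line. That requires $M_j$ to lie in the span of the columns of $M_S$, which fullness excludes.

If the basic variable $i\in S$ vanishes, then $\det(b,g,M_{S\setminus\{i\}})=0$. Equivalently,

$$\sum_{k\in S_0}s_k\xi_k\det\big(b,M_k,M_{S\setminus\{i\}}\big)=0 .$$

Since $|S_0|>|S\setminus\{i\}|$, some $k\in S_0$ lies outside $S\setminus\{i\}$. Its determinant is non-zero by fullness. So the equation defines a proper hyperplane in $\xi$. ⊠

Fix such a $\xi$. Phase I runs the chosen rule on (5.1) from $S_0$. It is interrupted on the first edge or ray along which $\theta$ reaches 0.

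At that point $Mz=b$, $z$ has the required signs, and $z$ is supported on $m$ indices. These indices form a feasible basis of $L(s)$, from which Phase II runs the same rule afresh. If instead Phase I stops at an optimum with $\theta>0$, then $L(s)$ is infeasible.

Let $T$ now denote the total number of pivots in both phases. In all cases $T\le2n^m$.

**Theorem 5.1**

*Let the data of $P$ be full, let $\mu\ge2$ and let $n\ge C\mu^5\ln\mu$. In the symmetric model, the two-phase method with the Random-Edge rule satisfies*

$$E(T)\le E(T^2)^{1/2}=O(\mu^3\ln\mu).$$

**Proof:**

Apply Theorem 3.2 to the original data and to each of the $2^{m-1}$ sets of auxiliary data. Since $2^{m-1}\binom n{m-1}\le n^m$, the union of the exceptional sets contains at most a fraction

$$4n^m\exp\Big(-\frac d{10368h^4}\Big)$$

of the sign vectors.

Outside this union, each phase satisfies (3.2), whatever basis Phase I delivers. This contributes $O(\mu^6\ln^2\mu)$ to $E(T^2)$. As $d\ge n/2$, the union contributes at most

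$$16n^{3m}\exp\Big(-\frac n{20736h^4}\Big),$$

which is at most 1 when $C$ is large enough. ⊠

**Theorem 5.2**

*Let the data of $P$ be full, let $\mu\ge2$, and use the two-phase method with the Reweighted rule.*

*(a) On all but $\exp(O(\mu^3\ln^2n))$ of the $2^n$ occurrences,*

$$E(T)\le E(T^2)^{1/2}=O(\mu^4\ln^2n).\tag{5.2}$$

*(b) The bound (5.2) also holds for a random occurrence drawn from any distribution under which no sign vector has probability greater than $\exp(-C\mu^3\ln^2n)$.*

**Proof:**

Apply Theorem 4.1 to the original data and to each set of auxiliary data. The auxiliary value of $R$ is no larger than the original one. The union of the exceptional sets therefore has at most

$$n^{mR}+2^{m-1}n^{(m-1)R}\le2n^{mR}$$

elements. Outside it both phases satisfy (4.5), which proves (a).

Under the hypothesis of (b), the union contributes at most $8n^{m(R+2)}\exp(-C\mu^3\ln^2n)$ to $E(T^2)$. Since $R=O(\mu^2\ln n)$, this is at most 1 when $C$ is large enough. ⊠

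**Corollary 1**

*Start from any program with full data and $\mu\ge2$, and decide in turn whether to reverse each inequality. Suppose that, given the earlier decisions, each reversal has probability between $p$ and $1-p$. If $pn\ge C\mu^3\ln^2n$, then (5.2) holds.*

**Proof:**

Every sign vector has probability at most $(1-p)^n\le e^{-pn}$. ⊠

Thus about $\mu^3\ln^2n$ random reversals suffice, however small a fraction of the $n$ inequalities they are. No coefficient is changed in absolute value.

## 6. Concluding Remarks

(a) Every occurrence with an optimal solution is exceptional in both of our analyses. If $S$ is an optimal basis, then $S$ is not balanced, and the sequence $S,\dots,S$ encodes $s$. We have therefore made no progress on the question in [1] about models that generate only solvable programs. Nor do we bound Random-Edge when $m$ and $d$ are comparable.

(b) The exceptional set of Theorem 4.1 cannot be made very small without settling the worst case. Take any non-degenerate program with $m_0$ equations and a feasible basis. Append $m_0+1$ independent blocks, each with the equation $z+z'=1$ and the objective term $z+2z'$. Each block has an optimal basis under both sign patterns $(+,+)$ and $(+,-)$.

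The enlarged data have $m=2m_0+1$ equations. They have more than $2^{m/2}$ occurrences containing a feasible basis from which the improving pivots are exactly those of the given program. A polynomial bound with at most $2^{m/2}$ exceptions would thus give monotone paths of polynomial length in every non-degenerate program, which is a well-known open problem. Between $m/2$ and $O(m^3\ln^2n)$, the true size of the logarithm of the exceptional set is unknown.

(c) We have no reason to think that the exponents are sharp. In Lemma 3.1 the gain per step has order $1/m^2$, and it must exceed the imbalance of the objective row. That imbalance is bounded by $O(\sqrt{m\ln n/n})$ uniformly over the bases, which is the source of the fifth power. Selecting edges in proportion to their positions raises the gain to order $1/m$ and lowers the power to three.

(d) Our arguments need the entering variable to be spread over many columns. They say nothing about Dantzig's rule, which is singled out in [1], or about other deterministic rules.

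(e) Corollary 1 of Theorem 4.1 applies also to programs that have an optimal solution. In polynomially many expected pivots it either solves the program or finds a short description of its sign pattern. This resembles the strongly polynomial learning of halfspaces in [9], except that only the signs of tableaux are used. It would be interesting to know whether such a description can guide further pivots towards the optimum.
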